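# Small extended formulations for independent set can be hard to find

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper separates the existence of a small extended formulation from the ability to construct one. We give a hereditary class of graphs of maximum degree three whose independent set polytopes have extended formulations of size $O(n)$. Each graph in the class has a simple decomposition, called a frame. Given the frame, maximum weight independent set is solvable in polynomial time. Yet, unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$, no polynomial-time algorithm computes a linear extended formulation from the same input. Under the nonuniform exponential time hypothesis, even time $2^{O(n^{1-\epsilon})}$ is not enough to obtain size $n^{o(\log n)}$. For this class both bounds are nearly best possible. Using a recent bound of Pelleriti and Pokutta, we also show that it is $\mathcal{NP}$-hard to distinguish graphs with linear formulations of size $O(n)$ from graphs whose semidefinite formulations all have size at least $2^{n^{1-\epsilon}}$.

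**Keywords:** independent set; stable set polytope; extended formulation; extension complexity; even pair; automatability

## 1 Introduction

An extended formulation is useful only if it can be written down, and extension complexity ignores this cost. The two formulations for independent set given by Buchanan and Butenko [8] are efficiently constructible. The first has size $O(n+\mu)$, where $\mu$ is the number of maximal independent sets, and can be built in time polynomial in $n$ and $\mu$. The second has size $O(2^{\mathbf{tw}}n)$ and can be built in linear time for fixed treewidth $\mathbf{tw}$. The same authors point to a case in which a compact formulation exists but they know no fast construction, namely the dominating set polytope of a graph with few minimal dominating sets. This suggests a general question. *If the independent set polytope of a graph has a small extended formulation, can one be found efficiently?*

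We show that the answer is no, under a standard complexity assumption, and that it remains no when optimization over the polytope is easy. Section 2 defines a hereditary class $\mathcal C$ of graphs of maximum degree three. Each has a vertex subset called a frame, which is supplied with the input, much as a tree decomposition would be. The following hold on $\mathcal C$.

- Every graph has an extended formulation of size $O(n)$, and maximum weight independent set is solvable in polynomial time (Theorem 1).
- Unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$, no polynomial-time algorithm outputs a linear extended formulation for every graph in the class (Corollary 1). The algorithm may behave arbitrarily on other inputs.
- Under the nonuniform exponential time hypothesis, no algorithm with running time $2^{O(n^{1-\epsilon})}$ achieves size $n^{o(\log n)}$ (Corollary 2). In contrast, size $n^{O(\log n)}$ can be achieved in time $n^{O(\log n)}$, and size $O(n)$ in time $2^{O(n)}$ (Theorem 1).

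To our knowledge, this is the first natural family of polytopes shown to have small formulations and efficient optimization but no efficiently constructible formulations.

The usual way to show that a formulation is hard to construct is to use it to solve a hard optimization problem. That route is closed here, so we use an extension complexity lower bound inside the reduction instead. We hide $N$ Boolean formulas in a graph. If few of them are satisfiable, the graph is in $\mathcal C$ and the algorithm must succeed. If all are satisfiable, every small linear program is wrong. The main point is that its error can be exposed using satisfying assignments for only a few of the formulas. The algorithm therefore reacts detectably to the satisfiability of the others, and this yields small circuits for 3-SAT.

Section 5 shows that the size of the best formulation cannot even be estimated. For every $\epsilon>0$, it is $\mathcal{NP}$-hard to distinguish linear extension complexity $O(n)$ from semidefinite extension complexity at least $2^{n^{1-\epsilon}}$, again for graphs of maximum degree three.

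### 1.1 Preliminaries and related work

Let $G=(V,E)$ be a graph with $n$ vertices. We write $x^I$ for the characteristic vector of $I\subseteq V$ and
$$P(G)=\operatorname{conv}\{x^I \mid I\text{ is an independent set of }G\}.$$
An *extended formulation* is a system of linear equations and inequalities in variables $(x,y)$ whose solution set projects onto $P(G)$. Its *size* is the number of inequalities, and the least possible size is the *extension complexity*. Algorithms output rational systems written in binary. Semidefinite formulations appear only in Section 5, and their size is the order of the matrix inequality.

A graph is *subcubic* if its maximum degree is at most three, and *almost bipartite* if deleting at most one vertex makes it bipartite. Logarithms have base two. The *nonuniform exponential time hypothesis* says that satisfiability of 3-CNF formulas with $\ell$ clauses has no circuits of size $2^{o(\ell)}$.

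We use two classical facts. For a bipartite graph, $P(G)$ is described by the edge inequalities and $0\le x\le1$. By a theorem of Balas [3], the convex hull of a union of nonempty polytopes with formulations of sizes $s_1,\dots,s_k$ has a formulation of size $\sum_i(s_i+1)$, which can be constructed in polynomial time.

Work on extension complexity has mostly concerned existence. Fiorini et al. [10] proved superpolynomial lower bounds for independent set. Göös, Jain, and Watson [14] obtained $2^{\Omega(n/\log n)}$ for graphs of bounded degree. Pelleriti and Pokutta [20] recently obtained $2^{\Omega(n)}$, for semidefinite formulations as well. Rothvoß [21] showed that efficient optimization does not imply a small formulation.

The closest results on construction that we know are the following. Lawler, Lenstra, and Rinnooy Kan [16] showed that, unless $\mathcal P=\mathcal{NP}$, the maximal sets of a general independence system cannot be listed in output-polynomial time. This rules out one particular construction. Computing nonnegative rank is $\mathcal{NP}$-hard [23], but that result concerns general matrices. By Valiant and Vazirani [22], the convex hull of the solutions of a uniquely satisfiable formula is hard to formulate unless $\mathcal{NP}=\mathcal{RP}$, although it is a single point. There optimization is hard too. Our question is also an analogue of automatability in proof complexity, where Atserias and Müller [2] showed that short resolution refutations are hard to find.

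Several ingredients come from earlier work.

- **Section 2.** Composition of independent set polytopes along two-vertex cutsets is due to Barahona and Mahjoub [5]. The connection between even pairs and submodularity appears in Abrishami et al. [1]. The rounding is that of the Lovász extension [19].
- **Section 3.** The gadget is a version of Bienstock's reduction for induced odd paths [6], combined with the forbidden pairs of Gabow, Maheshwari, and Osterweil [12]. See [17] for related reductions. We give a full proof because we need additional properties.
- **Section 4.** We use the clique inequalities of the bipartite subgraph polytope [4], the rectangle argument of Yannakakis [24], and a theorem of Frankl and Wilson [11], which Kahn and Kalai [15] also applied to cuts. Lower bounds of the form $N^{\Omega(k)}$ are known from [9]. We need a different one, in which both the inequalities and the points involve few indices. The last step uses a hybrid argument [13] and the minimax technique of Lipton and Young [18].

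Background on the linear programming facts used below can be found in [7].

## 2 Formulation based on frames

The graphs in $\mathcal C$ consist of easy pieces that meet in terminals. All but a few pieces allow their two terminals to be rounded with a common threshold. The formulation branches on the exceptions.

**Definition 1.** Let $Z\subseteq V$, and call its elements *terminals*. A pair of terminals is *active* if it is joined by an induced path of odd length with no terminal in its interior. Let $r$ be the number of active pairs. The set $Z$ is a *frame* if

1. every component of $G-Z$ is almost bipartite and has at most two neighbors in $Z$; and
2. any two terminals are at distance at least $2^{r+1}$ in $G$.

The class $\mathcal C$ consists of the subcubic graphs that have a frame.

Deleting a vertex creates no active pair and decreases no distance, so $\mathcal C$ is hereditary. Terminals are pairwise nonadjacent, and $r\le\log n$.

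Fix a subcubic graph $G$ with a frame $Z$. For a component $C$ of $G-Z$, let $N(C)\subseteq Z$ be its set of neighbors. Call $C$ a *link* if $|N(C)|=2$, and call these two terminals its *ends*. Let $\mathcal L$ be the set of links and $Z'$ the set of their ends. A link contains the interior of a path between its ends, so it has at least $2^r$ vertices. Hence
$$|\mathcal L|\le n/2^r. \tag{1}$$

For each component $C$, let
$$P_C=\operatorname{conv}\{(e_S,x^I)\mid S\subseteq N(C),\ I\subseteq C,\ S\cup I\text{ is independent}\},$$
where $e_S$ is the unit vector indexed by $S$. Thus the first part of a point of $P_C$ is a probability distribution on the subsets of $N(C)$. Fix $S$, and fix the value of a vertex whose deletion makes $C$ bipartite. What remains is described by bounds and edge inequalities. So $P_C$ is the convex hull of at most eight such polytopes, and it has a formulation of size $O(|C|)$.

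Now choose any $R\subseteq Z'$. For $\rho\subseteq R$, let $M_\rho$ be the set of all $(z,(\pi_C)_{C\in\mathcal L})$ such that

- $z\in[0,1]^{Z'}$, with $z_v=1$ for $v\in\rho$ and $z_v=0$ for $v\in R\setminus\rho$; and
- each $\pi_C$ is a probability distribution on the subsets of $N(C)$, with $\sum_{S\ni v}\pi_C(S)=z_v$ for $v\in N(C)$.

**Extended Formulation $F_R$:**
$$(\pi_C,\,x|_C)\in P_C,\quad\text{for every component }C\text{ of }G-Z \tag{2}$$
$$\sum_{S\ni v}\pi_C(S)=x_v,\quad\text{for every component }C\text{ and every }v\in N(C) \tag{3}$$
$$\big(x|_{Z'},(\pi_C)_{C\in\mathcal L}\big)\in\operatorname{conv}\bigcup_{\rho\subseteq R}M_\rho \tag{4}$$
$$0\le x_v\le1,\quad\text{for every }v\in Z \tag{5}$$

By Balas's theorem, $F_R$ has size $O(n+2^{|R|}|\mathcal L|)$ and can be written in time polynomial in $n$ and $2^{|R|}$. Every independent set gives a feasible point, so $P(G)\subseteq\operatorname{proj}_xF_R$ for every $R$.

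For weights $w\in\mathbb R^V$ and $S\subseteq N(C)$, let $g_C(S)$ be the maximum weight of a set $I\subseteq C$ such that $S\cup I$ is independent. A link $C$ with ends $u,v$ is *supermodular for $w$* if
$$g_C(\{u\})+g_C(\{v\})\le g_C(\emptyset)+g_C(\{u,v\}). \tag{6}$$

**Lemma 1.** *If the ends of a link do not form an active pair, then the link is supermodular for every $w$.*

*Proof.* Let $I_0$ and $J_0$ attain $g_C(\{u\})$ and $g_C(\{v\})$. Put $I=I_0\cup\{u\}$ and $J=J_0\cup\{v\}$. Let $X$ be the component of $G[I\triangle J]$ that contains $u$. If $v\in X$, then a shortest path from $u$ to $v$ in $X$ is induced and alternates between $I$ and $J$. It has odd length, so the pair is active, a contradiction.

Hence $v\notin X$. The sets $I\triangle X$ and $J\triangle X$ are independent. The first contains neither terminal, and the second contains both. Together they cover each vertex of $C$ as often as $I$ and $J$ do, which proves (6). ∎

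**Lemma 2.** *Suppose that every link with no end in $R$ is supermodular for $w$. Then the maximum of $w^Tx$ over $F_R$ equals the maximum weight of an independent set.*

*Proof.* Take a feasible point of $F_R$. Write the point in (4) as $\sum_\rho\lambda_\rho(z^\rho,\pi^\rho)$, a convex combination of points of the sets $M_\rho$. Extend each $z^\rho$ to $Z$ by setting $z^\rho_v=x_v$ for $v\notin Z'$. Choose $\rho$ with probability $\lambda_\rho$, choose $\theta$ uniformly in $[0,1)$, and let
$$T=\{v\in Z\mid z^\rho_v>\theta\}.$$
Then $\Pr[v\in T]=x_v$ for every terminal $v$. We claim that, for every component $C$,
$$\mathbb E\,g_C(T\cap N(C))\ \ge\ \sum_S\pi_C(S)\,g_C(S). \tag{7}$$

If $|N(C)|\le1$, equality holds by (3). Let $C$ be a link with ends $u,v$, and condition on $\rho$. The distribution of $T\cap N(C)$ has the same marginals $z^\rho_u,z^\rho_v$ as $\pi^\rho_C$. If $u$ or $v$ is in $R$, then one marginal is 0 or 1, so the two distributions coincide.

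Otherwise (6) holds. Among distributions with these marginals, the expectation of $g_C$ is then a nondecreasing function of the probability of $\{u,v\}$. The threshold distribution maximizes that probability, which is $\min\{z^\rho_u,z^\rho_v\}$. Averaging over $\rho$ proves (7).

By (2), the right side of (7) is at least $\sum_{v\in C}w_vx_v$. Therefore
$$w^Tx\le\mathbb E\Big[w(T)+\sum_C g_C(T\cap N(C))\Big].$$
For every $T$, the quantity in brackets is the weight of an independent set. The reverse inequality holds because $P(G)\subseteq\operatorname{proj}_xF_R$. ∎

**Theorem 1.** *There is a constant $c_0$ such that every $n$-vertex graph in $\mathcal C$ has an extended formulation of size at most $c_0n$. Given the graph and a frame, one can*

1. *find a maximum weight independent set in polynomial time;*
2. *construct a formulation of size at most $c_0n$ in time $2^{O(n)}$; and*
3. *construct a formulation of size $n^{O(\log n)}$ in time $n^{O(\log n)}$.*

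*Proof.* Let $R$ contain one terminal from each active pair, so that $|R|\le r$. By Lemmas 1 and 2, $F_R$ is an extended formulation of $P(G)$. Its size is $O(n)$ by (1). The active pairs can be found by trying all vertex subsets, which proves part 2.

For part 3, impose $F_R$ for every $R\subseteq Z'$ with $|R|\le\log n$, using separate auxiliary variables. Every one of these systems is a relaxation, and at least one is exact.

For part 1, compute the numbers $g_C(S)$ by optimizing over $P_C$. For each pair of terminals joined by a link that violates (6), put one of the two in $R$. These pairs are active by Lemma 1, so $2^{|R|}\le n$. Solve $F_R$, and try all of the at most $n(n+1)$ sets $T$ in the proof of Lemma 2. One of them extends to an optimal independent set. ∎

The algorithm in part 1 needs only the active pairs that matter for the given weights. A formulation has to serve all weights at once. The next two sections exploit this difference.

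## 3 Gadget based on induced paths

We now build a link whose ends are active exactly when a given formula is satisfiable. We also need one explicit independent set $D$ that alternates along the odd path, whichever satisfying assignment the path comes from.

**Lemma 3.** *From a 3-CNF formula $\varphi$ with $\ell$ clauses, one can construct in polynomial time a connected, subcubic, almost bipartite graph $H_\varphi$ with $O(\ell)$ vertices, two vertices $u,v$ of degree at most two, and an independent set $D$ with $u\notin D$ and $v\in D$, such that the following hold.*

1. *From a satisfying assignment of $\varphi$, one can compute in polynomial time an induced $u$–$v$ path whose vertices are alternately outside and inside $D$. This path has odd length.*
2. *If $\varphi$ is unsatisfiable, then every induced $u$–$v$ path has even length.*

*Proof.* The construction has three steps.

**Forbidden pairs.** Join two vertices $s,t$ by a series of stages. Each variable has a stage of two parallel paths, one for each truth value. Each clause has a stage of three parallel paths, one for each literal. For each occurrence of a literal, form a pair of edges: one on its path in the clause stage, and one on the variable path that makes the literal false. Make the paths just long enough that all these edges are distinct.

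Add pendant edges so that $s$ and $t$ have degree one, and split vertices of degree greater than three into trees. We obtain a subcubic multigraph $K$ of size $O(\ell)$ with disjoint pairs of edges $\{e_{j0},e_{j1}\}$ for $j=1,\dots,q$. The formula is satisfiable if and only if some $s$–$t$ path in $K$ uses at most one edge of each pair. Such a path is easily computed from a satisfying assignment.

**Tracks.** Add vertices $a_j,a_j^+,b_j,b_j^+$ for $j=1,\dots,q$, and a vertex $b_{q+1}$. Put $a_{q+1}=s$. Add the edges $a_j^+a_{j+1}$ and $b_j^+b_{j+1}$ for every $j\le q$, and the edge $tb_{q+1}$. For every $j\le q$ and $i\in\{0,1\}$, do the following.

- Add a path $A_{ji}$ with three edges from $a_j$ to $a_j^+$.
- Add a path $B_{ji}$ with four edges from $b_j$ to $b_j^+$.
- Delete $e_{ji}$. Join one of its ends to the first interior vertex of $A_{ji}$, and the other to the second. Call these edges the first and second *ramps* of $A_{ji}$.

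Call the resulting multigraph $J$. Declare the following edges to be in *conflict*:

- the first edges of $A_{ji}$ and $B_{j,1-i}$;
- the last edges of $A_{ji}$ and $B_{j,1-i}$;
- the first ramp of $A_{ji}$ and the second edge of $B_{ji}$; and
- the second ramp of $A_{ji}$ and the third edge of $B_{ji}$.

Each edge is in at most one conflict.

**Subdivision.** Subdivide every edge of $J$ by a *midpoint*, and join the midpoints of conflicting edges. Add a vertex $u$ adjacent only to $a_1$. Put $v=b_1$ and $D=V(J)$. This is $H_\varphi$. It is connected and subcubic, and $D$ is independent.

Let $h$ be the midpoint of $tb_{q+1}$. Deleting the edge $tb_{q+1}$ splits $J$ into two sides, one containing $K$ and the tracks $A_{ji}$, and the other containing the tracks $B_{ji}$. Every conflict has one edge on each side. Color black the vertices of the first side and the midpoints of the second side. Color everything else in $H_\varphi-h$ white. This coloring is proper, and both $u$ and $v$ are white. Hence $H_\varphi$ is almost bipartite, and every odd $u$–$v$ path contains $h$.

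*Part 1.* Take an $s$–$t$ path $Q$ in $K$ that uses at most one edge of each pair. For each $j$, choose $i_j$ such that $e_{j,i_j}\notin Q$. In $J$, go from $a_1$ to $s$ along the tracks $A_{j,i_j}$. Then follow $Q$, replacing any edge $e_{j,1-i_j}$ by the two ramps and the middle edge of $A_{j,1-i_j}$. Cross to $b_{q+1}$, and return to $b_1$ along the tracks $B_{j,i_j}$. This path has no two conflicting edges. Its subdivision, preceded by $u$, is therefore induced, and it alternates as required.

*Part 2.* Suppose that an odd induced $u$–$v$ path exists. Deleting $h$ from it leaves disjoint paths $Q_u$ and $Q_v$ with no edge between them. They start at $u$ and $v$, and they end at $t$ and $b_{q+1}$ in some order. Call a vertex *blocked* if it has a neighbor on each of them. A blocked vertex lies on neither.

We first describe how the paths traverse a pair of tracks. Suppose that one path steps from the midpoint of an end edge of $A_{ji}$ to the adjacent interior vertex of $A_{ji}$. Suppose that the other does the same at the corresponding end of $B_{ji}$. The interior vertices of $B_{ji}$ have degree two, so the second path continues to the next midpoint. This blocks the midpoint of the nearer ramp. Both paths must then advance along their tracks, which blocks the midpoint of the other ramp. Thus both reach the midpoints of the opposite end edges. Call this a *traversal*. It can occur in either direction.

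We show by induction on $j$ that $Q_u$ reaches $a_j$ and $Q_v$ reaches $b_j$ along the earlier tracks. This is clear for $j=1$. Let $\alpha_i,\beta_i$ be the midpoints of the first edges of $A_{ji},B_{ji}$, and let $\alpha_i',\beta_i'$ be those of their last edges.

The path $Q_u$ continues to some $\alpha_i$. Since $\alpha_i$ is adjacent to $\beta_{1-i}$, the path $Q_v$ continues to $\beta_i$. Put $i_j=i$. Now $\alpha_{1-i}$ and $\beta_{1-i}$ are blocked, so a traversal takes the paths to $\alpha_i'$ and $\beta_i'$.

The next vertex of $Q_u$ is $a_j^+$ or $\beta'_{1-i}$, and that of $Q_v$ is $b_j^+$ or $\alpha'_{1-i}$. As the two vertices are nonadjacent, they are either $(a_j^+,b_j^+)$ or $(\beta'_{1-i},\alpha'_{1-i})$. In the second case $a_j^+$ and $b_j^+$ are blocked. A backward traversal then leads to the blocked vertices $\alpha_{1-i}$ and $\beta_{1-i}$, which is impossible. So the first case holds. It blocks $\alpha'_{1-i}$ and $\beta'_{1-i}$, and the paths proceed to $a_{j+1}$ and $b_{j+1}$.

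It follows that $Q_v$ ends at $b_{q+1}$ and that $Q_u$ continues from $s$ to $t$. This last part of $Q_u$ avoids the blocked vertices and those already used. It can therefore enter and leave the tracks with index $j$ only through the two ramps of $A_{j,1-i_j}$. Replacing each such visit by $e_{j,1-i_j}$ gives an $s$–$t$ path in $K$ that avoids every $e_{j,i_j}$. Hence $\varphi$ is satisfiable. ∎

## 4 Hardness of constructing a formulation

Let $p$ be a large prime, and put
$$k=2p-1,\qquad N=2^p,\qquad L=2^{2p}.$$
For a tuple $\Phi=(\varphi_1,\dots,\varphi_N)$ of 3-CNF formulas with $\ell$ clauses each, create the graph $G_\Phi$ as follows.

- **Gadgets.** For each $i$, take a copy $H_i$ of $H_{\varphi_i}$, with special vertices $u_i,v_i$ and independent set $D_i$.
- **Rails.** For each $i$, attach a new path with $NL$ edges at $u_i$, and another at $v_i$. For $j=1,\dots,N$, let $u_{ij}$ and $v_{ij}$ be the vertices at distance $jL$ along these two paths.
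- **Rungs.** For each $i<j$, join $u_{ij}$ to $v_{ji}$ by a new path with $L$ edges.

The graph is subcubic and has $O(N^2L+N\ell)$ vertices. Let $Z$ consist of all the vertices $u_{ij}$ and $v_{ij}$.

**Lemma 4.** *If at most $k$ of the formulas are satisfiable, then $Z$ is a frame of $G_\Phi$.*

*Proof.* Each component of $G_\Phi-Z$ is either the interior of a path of even length $L$ between two terminals, or a gadget $H_i$ with two pendant paths. In the second case its neighbors are $u_{i1}$ and $v_{i1}$. By Lemma 3, this pair is active only if $\varphi_i$ is satisfiable. So $r\le k$, and terminals are at distance at least $L=2^{k+1}$. ∎

Whenever $\varphi_i$ is satisfiable, let $W_i$ be the odd path in $H_i$ that Lemma 3 computes from its lexicographically first satisfying assignment. Call $A\subseteq\{1,\dots,N\}$ *admissible* if $|A|=k$ and $\varphi_i$ is satisfiable for every $i\in A$. To each admissible set we associate an inequality and an independent set.

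**The inequality.** For a path $W$, let
$$\sigma_W(x)=\sum_{yz\in E(W)}(1-x_y-x_z).$$
At an independent set, $\sigma_W$ counts the edges of $W$ that have neither end in the set. Call these edges *slack*.

For $i<j$ in $A$, let $W_{ij}$ be the path that goes from $u_i$ along its rail to $u_{ij}$, across the rung to $v_{ji}$, back along the rail to $v_j$, and through $W_j$ to $u_j$. It has odd length. Define
$$\Lambda_A(x)=\sum_{\substack{i,j\in A\\ i<j}}\sigma_{W_{ij}}(x)-(p-1)^2 .$$

**The independent set.** Define $I_A$ piece by piece.

- In $H_i$, take $V(W_i)\setminus D_i$ if $i\in A$, and take $D_i$ otherwise. The first set is independent because $W_i$ is induced and alternates. Thus $u_i\in I_A$ exactly when $i\in A$, and $v_i\in I_A$ exactly when $i\notin A$.
- Along each rail, take alternate vertices, in agreement with the choice at its first vertex. Since $L$ is even, $u_{ij}$ agrees with $u_i$, and $v_{ij}$ agrees with $v_i$.
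- Along a rung whose ends agree, take alternate vertices. Along a rung whose ends disagree, alternate from the chosen end and omit the other end, leaving exactly one slack edge.

Both $\Lambda_A$ and $I_A$ can be computed in polynomial time from $\Phi$ and the paths $W_i$ with $i\in A$. No satisfying assignment of any other formula is needed.

**Lemma 5.** *For admissible sets $A$ and $B$, the inequality $\Lambda_A(x)\ge0$ is valid for $P(G_\Phi)$, and*
$$\Lambda_A(x^{I_B})=(|A\cap B|-p)(|A\cap B|-p+1).$$

*Proof.* For every integer $m$ with $0\le m\le k$,
$$\binom m2+\binom{k-m}2-(p-1)^2=(m-p)(m-p+1)\ge0. \tag{8}$$
Let $I$ be an independent set containing exactly $m$ of the vertices $u_i$ with $i\in A$. If $I$ contains both or neither of $u_i,u_j$, then the odd path $W_{ij}$ has a slack edge. There are $\binom m2+\binom{k-m}2$ such pairs, so validity follows from (8).

Now take $I=I_B$, so that $m=|A\cap B|$. The rails have no slack edge. Neither has $W_j$ for $j\in A$, because both $D_j$ and $V(W_j)\setminus D_j$ alternate along it. The rung of $W_{ij}$ has one slack edge if $B$ contains both or neither of $i,j$, and has none otherwise. The formula follows from (8). ∎

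Consider any linear system $F$ in variables $(x,y)$, where $x$ is indexed by the vertices of $G_\Phi$. We say that $F$ *passes at* an admissible set $A$ if

- $x^{I_A}\in\operatorname{proj}_xF$; and
- $\Lambda_A(x)\ge0$ holds on all of $\operatorname{proj}_xF$.

An extended formulation of $P(G_\Phi)$ passes at every admissible set. Given $I_A$ and $\Lambda_A$, passing can be checked by solving two linear programs.

We use the following theorem of Frankl and Wilson [11]. *If $p$ is prime and $N\ge4p$, then a family of $(2p-1)$-subsets of an $N$-set, no two of which share exactly $p-1$ elements, has at most $\binom N{p-1}$ members.*

**Lemma 6.** *Suppose that $p$ is sufficiently large and that all $N$ formulas are satisfiable. Then a system with at most $2^{p^2/2}$ inequalities passes at no more than half of the $k$-subsets of $\{1,\dots,N\}$.*

*Proof.* Write the inequalities of the system as $f_1(x,y)\ge0,\dots,f_s(x,y)\ge0$, and put $f_0=1$. For each set $A$ at which the system passes, choose a feasible point $\xi_A=(x^{I_A},y^A)$. By the affine form of Farkas's lemma, there are numbers $\lambda^A_0,\dots,\lambda^A_s\ge0$ such that
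$$\Lambda_A(x)=\sum_{d=0}^s\lambda^A_d\,f_d(x,y)\quad\text{for every feasible }(x,y).$$
Lemma 5 gives $\Lambda_A(x^{I_A})=p(p-1)>0$. Hence some index $d(A)$ has both $\lambda^A_{d(A)}>0$ and $f_{d(A)}(\xi_A)>0$.

If $d(A)=d(B)=d$, then $\Lambda_A(x^{I_B})\ge\lambda^A_df_d(\xi_B)>0$. By Lemma 5, $|A\cap B|\ne p-1$. By the Frankl–Wilson theorem, each value of $d$ is taken by at most $\binom N{p-1}$ sets. So the system passes at no more than $(s+1)\binom N{p-1}$ sets. Finally, for large $p$,
$$\frac{\binom N{2p-1}}{\binom N{p-1}}=\prod_{j=p}^{2p-1}\frac{N-j+1}{j}\ \ge\ \Big(\frac{2^p}{4p}\Big)^p\ \ge\ 2\big(2^{p^2/2}+1\big).\qquad∎$$

**Theorem 2.** *Let $0<\delta\le1/4$ and $\gamma=\delta^2/32$. Let $\tau$ be a nondecreasing function with $\tau(n)\ge n$. Suppose that, for all sufficiently large $n$, an algorithm given an $n$-vertex graph in $\mathcal C$ and a frame outputs in time $\tau(n)$ an extended formulation of size at most $n^{\gamma\log n}$. Then satisfiability of 3-CNF formulas with $\ell$ clauses has circuits of size*
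$$\tau\big(O(\ell^{1+\delta})\big)^{O(1)}.$$

*Proof.* Let $\ell$ be large, and name the variables of each formula from a fixed set of $3\ell$ variables. There are then $2^{O(\ell\log\ell)}$ formulas. By Bertrand's postulate, choose a prime $p$ with
$$\tfrac\delta2\log\ell\le p\le\delta\log\ell .$$
Then $N\le\ell^\delta$ and $N^2L=2^{4p}\le\ell$. So every $G_\Phi$ has at most $n_0=O(\ell^{1+\delta})$ vertices, where $n_0\le\ell^2$. It follows that $\log n_0\le4p/\delta$, and hence $n_0^{\gamma\log n_0}\le2^{p^2/2}$.

*The test.* For a tuple $\Phi$ and an admissible set $A$, run the algorithm on $(G_\Phi,Z)$ for $\tau(n_0)$ steps. Put $T(\Phi,A)=1$ if it outputs a system with at most $2^{p^2/2}$ inequalities that passes at $A$. Otherwise put $T(\Phi,A)=0$. Given the paths $W_i$ for $i\in A$, this value is computed by a circuit of size $\tau(n_0)^{O(1)}$. The test has two properties.

(a) If the satisfiable formulas are exactly those indexed by $A$, then $T(\Phi,A)=1$. This follows from Lemma 4 and the correctness of the algorithm.

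(b) If all formulas are satisfiable, then $T(\Phi,A)=1$ for at most half of the sets $A$. This follows from Lemma 6, since the algorithm's output does not depend on $A$.

*The hybrid argument.* Let $\mathcal Y$ be any distribution on satisfiable formulas, and $\mathcal U$ any distribution on unsatisfiable ones. For $j=0,\dots,N$, consider the following experiment. Choose a uniformly random $k$-set $A$. Draw the formulas independently, taking $\varphi_i$ from $\mathcal U$ if $i\le j$ and $i\notin A$, and from $\mathcal Y$ otherwise. The set $A$ is always admissible. Let $q_j$ be the probability that $T(\Phi,A)=1$.

By (b), $q_0\le1/2$, and by (a), $q_N=1$. So $q_j-q_{j-1}\ge1/(2N)$ for some $j$. In these two experiments, $A$ and the formulas $\varphi_i$ with $i\ne j$ have the same joint distribution. By averaging, we can fix them so that the difference remains at least $1/(2N)$. Necessarily $j\notin A$, since otherwise the difference would be zero.

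Hardwire these choices, together with the paths $W_i$ for $i\in A$. We obtain a circuit $C$ of size $\tau(n_0)^{O(1)}$, whose only input is $\varphi_j$, such that
$$\Pr_{\psi\sim\mathcal U}[C(\psi)=1]-\Pr_{\varphi\sim\mathcal Y}[C(\varphi)=1]\ge\frac1{2N}. \tag{9}$$
The size bound does not depend on $\mathcal Y$ or $\mathcal U$.

*From distributions to all inputs.* Consider the finite zero-sum game in which one player chooses a circuit $C$ within this size bound. The other chooses a satisfiable $\varphi$ and an unsatisfiable $\psi$. The payoff is $C(\psi)-C(\varphi)$. Applying (9) to the two marginals of any mixed strategy of the second player shows that the value is at least $1/(2N)$. By the minimax theorem, there is a distribution on circuits such that
$$\min_{\psi\text{ unsatisfiable}}\mathbb E\,C(\psi)\ -\ \max_{\varphi\text{ satisfiable}}\mathbb E\,C(\varphi)\ \ge\ \frac1{2N}.$$

Sample $O(N^2\ell\log\ell)$ circuits from this distribution. By Hoeffding's inequality and a union bound, some sample has average output within $1/(5N)$ of the expectation on every formula. Comparing the average with a fixed threshold decides satisfiability. The resulting circuit has size $\tau(n_0)^{O(1)}$. ∎

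**Corollary 1.** *Unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$, no polynomial-time algorithm outputs an extended formulation of $P(G)$ whenever it is given a graph $G\in\mathcal C$ and a frame.*

*Proof.* Its output would have polynomial size, so Theorem 2 applies with $\delta=1/4$. ∎

**Corollary 2.** *Assume the nonuniform exponential time hypothesis, and let $0<\epsilon<1$. No algorithm with running time $2^{O(n^{1-\epsilon})}$ outputs an extended formulation of size $n^{o(\log n)}$ whenever it is given a graph in $\mathcal C$ and a frame.*

*Proof.* Take $\delta=\min\{\epsilon,1/4\}$ in Theorem 2. Since $(1+\delta)(1-\epsilon)<1$, the circuits would have size $2^{o(\ell)}$. ∎

## 5 Hardness of estimating the size

The same gadget shows that extension complexity cannot be estimated, even within a nearly exponential factor. We use the following result of Pelleriti and Pokutta [20, Main Theorem 4]. *There are constants $c>0$ and $\Delta$ such that, for every sufficiently large $m$, one can construct in polynomial time an $m$-vertex graph $\Gamma$ of maximum degree at most $\Delta$ for which every linear or semidefinite formulation of $P(\Gamma)$ has size at least $2^{cm}$.*

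**Theorem 3.** *For every $\epsilon\in(0,1)$, it is $\mathcal{NP}$-hard to distinguish between the following two cases for an $n$-vertex subcubic graph $G$.*

1. *Every linear or semidefinite formulation of $P(G)$ has size at least $2^{n^{1-\epsilon}}$.*
2. *The graph is in $\mathcal C$, so $P(G)$ has a linear formulation of size at most $c_0n$.*

*Proof.* Given a formula $\varphi$ with $\ell$ clauses, where $\ell$ is large, take $\Gamma$ with $m=\ell^{\lceil2/\epsilon\rceil}$ vertices. Replace each vertex $i$ of degree $d$ by a rail $c_{i,0},c_{i,1},\dots,c_{i,2d}$. Assign its incident edges to the vertices $c_{i,2},c_{i,4},\dots,c_{i,2d}$, one to each, and make these vertices terminals. Replace each edge of $\Gamma$ by a copy of $H_\varphi$. Join $u$ and $v$ to the two terminals assigned to that edge by paths of length two. The resulting graph $G$ is subcubic and has $n=O(m\ell)$ vertices.

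If $\varphi$ is unsatisfiable, Lemma 3 shows that no pair of terminals is active. The terminals then form a frame, and case 2 holds.

Suppose that $\varphi$ is satisfiable, and choose an odd induced $u$–$v$ path in each gadget. Each edge of $\Gamma$ now corresponds to an odd path between two terminals. Consider the face of $P(G)$ on which

- all gadget vertices outside the chosen paths have value zero;
- all edge inequalities on the rails are tight; and
- on each of the odd paths between terminals, all edge inequalities but the first are tight.

On this face, every coordinate is determined by the values $x_{c_{i,0}}$. The first edge of the path for $\{i,j\}$ imposes exactly $x_{c_{i,0}}+x_{c_{j,0}}\le1$. The chosen paths are induced, so there are no other constraints on the 0-1 points. Hence the face projects onto $P(\Gamma)$.

Taking faces and projections does not increase the size of a linear or semidefinite formulation. Every formulation of $P(G)$ therefore has size at least $2^{cm}$. Since $n=O(m^{1+\epsilon/2})$, we have $n^{1-\epsilon}=o(m)$, and case 1 holds. ∎

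**Corollary 3.** *Unless $\mathcal P=\mathcal{NP}$, no algorithm constructs an extended formulation for every subcubic graph in time polynomial in $n$ and the extension complexity of $P(G)$.*

*Proof.* Run the algorithm for the polynomial number of steps that suffices in case 2. For large $n$ it cannot finish in case 1, because its output would be too long. ∎

## 6 Conclusion

For independent set, having a small formulation and being able to find one are different properties, unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$. They differ even on a hereditary class of subcubic graphs where, given a frame, optimization takes polynomial time. On that class the best formulations have linear size. Under the nonuniform exponential time hypothesis, the best that can be found in time $2^{O(n^{1-\epsilon})}$ have size $n^{\Theta(\log n)}$.

These results have limits. Theorem 2 concerns linear formulations only. Membership in $\mathcal C$ is a promise, and Theorem 3 shows that it is $\mathrm{co}\mathcal{NP}$-hard to check. The specific dominating set question raised in [8] is not settled here.

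One question seems especially worth pursuing. The graphs in $\mathcal C$ are hard to formulate but easy to optimize over. Is there a class of graphs whose independent set polytopes have polynomial extension complexity and on which maximum weight independent set is nevertheless hard?
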